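# Operator Shifting and the Admissibility of Certainty Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The certainty-equivalence estimator evaluates a Markov reward process by solving the Bellman equation of the empirical model. When the process has cycles this estimator is typically biased, and it has been unclear whether some correction improves it for all models at once. We prove that none does. The estimator is admissible under squared error for every discount factor below one, every number of states, and every sampling rule. The same holds for stationary distributions and hitting probabilities. This property singles out geometric discounting: for a finite horizon, or other non-geometric time weights, an operator shift dominates the empirical evaluation operator at all large sample sizes. We also show that certainty-equivalent planning can be inadmissible.

## 1. Introduction

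Certainty equivalence is a basic principle of reinforcement learning (RL): one fits a model by maximum likelihood and then computes as if the fit were exact. In the tabular case, batch temporal difference learning and LSTD return this same estimate [17, 7]. This paper asks whether the principle is optimal at a finite sample size.

Consider a Markov reward process on $\mathbb S=\{1,\dots,S\}$ with transition matrix $P$, expected reward vector $b$, and discount factor $\gamma\in(0,1)$. Its value and the certainty-equivalence estimate are
$$
v=A^{-1}b,\qquad \hat v=\hat A^{-1}\hat b,\qquad\text{where } A=I-\gamma P,\quad \hat A=I-\gamma\hat P. \tag{1.1}
$$

Grünewälder and Obermayer [7] proved that $\hat v$ is the best unbiased estimator when the process is acyclic. With cycles it is typically biased, and their argument no longer applies. They wrote that one can "argue (yet not prove!)" that it remains the best estimator among those satisfying a Bellman equation.

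They did not formalize this claim. It cannot mean smallest risk at every model, because a constant estimator has zero risk at one model. We read it as *admissibility*: no estimator $\tilde v$ satisfies
$$
\mathbb E\|\tilde v-v\|^2\le \mathbb E\|\hat v-v\|^2\quad\text{for every model}, \tag{1.2}
$$
with strict inequality for some model.

Operator shifting gives a reason to doubt the claim. It is an analogue of James–Stein shrinkage for noisy matrix inverses [5]. Tang, Ying and Zhu [18] applied it to (1.1). They expanded the risk of a shifted estimate to second order and evaluated the expansion using the independence and multinomial covariance of the rows of $\hat P$. Their optimal shift lowers the error, but it depends on the unknown model, and they do not consider (1.2).

We apply their expansion to arbitrary shifts and to general functions of $P$. It produces a vector field on the set of transition matrices. For the resolvent, this field is the gradient of $\log\det A$ in the Fisher metric, which points to a prior that proves admissibility. For other time weights the field is not a gradient, and this yields a dominating shift.

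**Contributions.**

- We prove that $\hat v$ is admissible among all estimators for every $\gamma<1$ (Theorem 2.4). The data may come from a generative model, one trajectory, complete episodes, or an adaptive design. At $\gamma=1$ admissibility can fail, even among Bellman estimators. This settles the question of [7] in the above sense.
- Let $F(P)=\sum_t w_tP^t$, where $w_t\ge0$, $w_1>0$ and $\sum_t t^2w_t<\infty$. We prove that $F(\hat P)$ is admissible at every sample size if $w_1,w_2,\dots$ is geometric, and inadmissible at every large sample size otherwise (Theorem 2.5).
- We construct discounted decision processes in which another planning rule uniformly improves on the certainty-equivalent policy (Theorem 3.1).

**Related work.** The second-order bias of $\hat v$ was computed in [14]. Minimax guarantees such as [13] hold up to constants and logarithms, so they do not decide (1.2).

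The closest admissibility results concern the maximum likelihood estimator of binomial and multinomial probabilities [11, 2], the Kaplan–Meier estimator [15], and decomposable log-linear models [16]. We borrow their stepwise Bayes method [10, 2], together with Blyth's limiting argument [1]. Admissibility does not pass to nonlinear functionals in general, as the binomial variance shows [3]. We know of no earlier admissibility theorem for the value of a general chain with cycles.

Weighting an inverse by its determinant is the idea behind determinantal averaging [4], and determinant weights also occur for Dirichlet environments [19]. Here the determinant is placed in the prior.

Shifts of order $1/n$ are the subject of second-order admissibility [6]. Hartigan [9] explains that an estimator matching no prior is asymptotically inadmissible. Theorem 2.5 builds on this principle, but it compares exact risks over the whole parameter space, boundary included.

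**Contents.** Section 2 states the risk expansion and the main theorems. Section 3 gives examples and treats planning. The proofs are collected in Section 4.

## 2. Admissibility for Policy Evaluation

### 2.1. Problem setup.

Each state $i$ has a known set $\mathcal O_i\subset[-1,1]\times\mathbb S$ of possible outcomes, each consisting of a reward and a next state. A model is a family $q=(q_i)$ of laws on these sets, and it determines $P$ and $b$. Known rewards and forbidden transitions are encoded in the sets $\mathcal O_i$.

At each step, a known and possibly randomized rule uses the past observations either to stop or to select a state $i$. In the second case, a fresh outcome is drawn from $q_i$. Let $x$ be the resulting record, let $N_{io}$ count outcome $o$ at state $i$, and let $N_i=\sum_oN_{io}$. For finitely supported $q$,
$$
\mathbb P_q(x)=c(x)\prod_{i,o}q_i(o)^{N_{io}}, \tag{2.1}
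$$
where $c(x)$ does not depend on $q$. We call $x$ *possible* if $c(x)>0$.

The estimate $\hat q_i$ is the empirical law at state $i$. If $N_i=0$, it is the point mass at a fixed default outcome $o_i^0\in\mathcal O_i$. The model ranges over a class $\mathcal Q$.

> **Assumption 1.** Sampling stops almost surely under every $q\in\mathcal Q$. For each possible $x$, the class $\mathcal Q$ contains every model with the same supports as $\hat q(x)$.

If the number of samples is bounded, the class of all models satisfies this assumption. Complete episodes are discussed in Section 3.1.

For general time weights we use the sampling scheme of [18].

> **Assumption 2.** The matrix $P$ ranges over the set $\Theta$ of all $S\times S$ stochastic matrices, with $S\ge2$. The rows of $X=n\hat P$ are independent, and row $i$ is multinomial with parameters $(n,p_i)$, where $p_i$ is row $i$ of $P$. The target is $F(P)=\sum_{t\ge0}w_tP^t$, with $w_t\ge0$, $w_1>0$ and $\sum_t t^2w_t<\infty$. The loss is the squared Frobenius norm.

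This loss is the squared error of the value $F(P)b$, averaged over isotropic reward vectors as in [5]. We call the weights *geometric* if $w_t=w_1\gamma^{t-1}$ for all $t\ge1$ and some $\gamma\in[0,1)$.

### 2.2. Second-order approximation for the risk.

Assumption 2 is in force in this subsection, and it implies that $F$ is $C^2$ on $\Theta$. Let $\Theta^\circ$ be the set of matrices in $\Theta$ with positive entries. Let $T$ be the space of matrices with zero row sums, with the Frobenius inner product.

Let $Z\in T$ be a centered Gaussian matrix whose rows are independent with covariances
$$
B_i=\operatorname{diag}(p_i)-p_ip_i^\top .
$$
Its covariance operator is denoted by $\Sigma:T\to T$. Writing $\partial_H$ for the derivative in a fixed direction $H$, define $J:T\to T$ and $\beta\in T$ by
$$
JH=\partial_HF,\qquad \beta=\tfrac12\,\mathbb E\,\partial_Z^2F .
$$
All of these depend on $P$. The leading bias of $F(\hat P)$ is $\beta/n$.

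Fix an integer $m\ge1$, a number $\varepsilon>0$ and a map $h:\Theta\to T$. With $(x)_m$ denoting the falling factorial, consider the shifted operator
$$
\tilde F=F(\hat P)+\frac{\varepsilon}{n}\,\Phi\,h(\hat P),\qquad \Phi=\prod_{i,j}\frac{(X_{ij})_m}{n^m}\in[0,1]. \tag{2.2}
$$
For $n>Sm$, let $Y=(m\mathbf 1\mathbf 1^\top+X')/n$, where $X'$ is distributed as $X$ with $n-Sm$ samples per row. Set
$$
\Lambda_nh(P)=\mathbb E\langle h(Y),F(Y)-F(P)\rangle .
$$

**Lemma 2.1.** *One has $\mathbb E\Phi=(1+O(1/n))\prod_{i,j}P_{ij}^m$, and*
$$
\mathbb E\|\tilde F-F(P)\|^2-\mathbb E\|F(\hat P)-F(P)\|^2\le\frac{\varepsilon\,\mathbb E\Phi}{n^2}\Big(2n\Lambda_nh+\varepsilon\,\mathbb E\|h(Y)\|^2\Big). \tag{2.3}
$$
*If $h$ is $C^1$, then $n\Lambda_nh$ converges uniformly on $\Theta$ to*
$$
Lh=\big\langle h,\ \beta+mJ(\mathbf 1\mathbf 1^\top-SP)\big\rangle+\mathbb E\langle\partial_Zh,JZ\rangle . \tag{2.4}
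$$

We therefore look for $h$ with $Lh<0$. Where $J$ is invertible, put $\xi=-J^{-1}\beta$. At such points of $\Theta^\circ$, define the differential form
$$
\omega[H]=\langle\Sigma^{-1}\xi,H\rangle=\sum_{i,j}\frac{\xi_{ij}H_{ij}}{P_{ij}} .
$$

**Lemma 2.2.** *If $F(P)=(I-\gamma P)^{-1}$ with $0<\gamma<1$, then $\omega=d\log\det(I-\gamma P)$. If the weights are not geometric, then $d\omega\ne0$ at almost every point where $\omega$ is defined.*

### 2.3. Admissibility and inadmissibility.

The first part of Lemma 2.2 suggests a prior weighted by $\det A$. This prior works exactly because a determinant is affine in each row.

For a family $\mathcal E=(\mathcal E_i)$ of finite nonempty sets $\mathcal E_i\subset\mathcal O_i$, let $\Delta_{\mathcal E}$ be the set of models with exactly these supports. A function of $q$ is *multi-affine* if it is affine in each $q_i$ separately. We call $\theta:\mathcal Q\to\mathbb R^d$ *linear-fractional* if on each $\Delta_{\mathcal E}\subset\mathcal Q$ it equals $U/D$, where $U$ and $D$ are multi-affine and $D$ is a positive scalar. The functions $U$ and $D$ may depend on $\mathcal E$.

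**Lemma 2.3.** *Each of the following is bounded and linear-fractional, as is any fixed affine image of it:*

1. *the resolvent $A^{-1}$ and the value $A^{-1}b$, for a fixed $\gamma<1$;*
2. *the Cesàro limit $\Pi=\lim_N N^{-1}\sum_{t<N}P^t$ and the average reward $\Pi b$;*
3. *the vector of probabilities of ever reaching a fixed set of states.*

**Theorem 2.4.** *Suppose Assumption 1 holds and $\theta$ is bounded and linear-fractional. If an estimator $\delta$ satisfies*
$$
\mathbb E_q\|\delta-\theta(q)\|^2\le\mathbb E_q\|\theta(\hat q)-\theta(q)\|^2\quad\text{for all }q\in\mathcal Q,
$$
*then $\delta(x)=\theta(\hat q(x))$ for every possible $x$. In particular, $\theta(\hat q)$ is admissible.*

Thus any data-driven shift that changes $\hat v$ increases the mean squared error at some model. This holds for the whole vector and for the value of any single state. By Jensen's inequality, randomized estimators do not help.

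The next theorem gives the converse. Define
$$
\ell(P)=\operatorname{tr}\big(F(I)-F(P)\big),\qquad \tau^2(P)=\mathbb E(\partial_Z\ell)^2 .
$$
Call $\lambda>0$ *regular* if $J$ is invertible on $K=\{P\in\Theta:\ell(P)\le\lambda\}$ and $\tau^2>0$ on $\{\ell=\lambda\}$.

**Theorem 2.5.** *Suppose Assumption 2 holds.*

1. *If the weights are geometric, then $F(\hat P)$ is admissible for every $n$.*
2. *Suppose they are not. Every sufficiently small $\lambda$ is regular. For each regular $\lambda$ there are $m$, $n_0$, constants $\varepsilon,c>0$ and a Lipschitz map $h$ with the following property for all $n\ge n_0$. The risk of (2.2) is at most that of $F(\hat P)$ on $\Theta$, is strictly smaller on $\Theta^\circ$, and is smaller by at least $c\,n^{-2}\prod_{i,j}P_{ij}^m$ on $K$.*

Part 2 covers every finite horizon of at least three steps, that is, $F(P)=I+P+\dots+P^{t_0}$ with $t_0\ge2$.

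**Remark 2.6.** Theorem 2.4 does not cover the residual norm of [18], which depends on the unknown model, or parametric reward families such as the Gaussian. In Theorem 2.5, the map $h$ comes from a separation argument, and $n_0$ is not explicit. When $S=2$, one has $\|Hb\|^2=\frac12(b_1-b_2)^2\|H\|^2$ for $H\in T$, so part 2 also holds for each fixed nonconstant reward vector. For $S>2$ we prove it only for the Frobenius loss.

## 3. Examples

### 3.1. Policy evaluation.

**Complete episodes.** In [7], one observes $n$ episodes, each run until it reaches a terminal state. Let $\mathcal Q$ consist of the models that terminate almost surely from every state, and choose the default outcomes to form paths to the terminal state. Under $\hat q$, every visited state has an observed path to termination. Every other state follows default outcomes to a visited or terminal state. Assumption 1 therefore holds, and $\hat v$ is admissible for every $\gamma<1$.

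This can fail at $\gamma=1$. Take one nonterminal state with a loop of probability $p$ and reward one, so that $v=p/(1-p)$. Then $\hat v$ is the average number of loops per episode, and its risk is $v(1+v)/n$. The shifted estimate $\frac n{n+1}\hat v$ has risk
$$
\frac{nv(1+v)+v^2}{(n+1)^2},
$$
which is smaller whenever $v>0$. It is a Bellman estimator, since every nonnegative number is the value of such a model. This shrinkage is classical [12]. It shows that boundedness cannot be dropped from Theorem 2.4.

**Stationary distributions.** Take $n$ transitions from each state and fix a positive probability vector $\mu$. The estimate $\mu^\top\Pi(\hat P)$ is the stationary distribution of $\hat P$ whenever that distribution is unique. It is admissible even if $P$ is known to be positive. Indeed, the stationary distribution of $(1-z)P+z\mathbf 1\mu^\top$ is
$$
z\mu^\top\big(I-(1-z)P\big)^{-1},
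$$
which tends to $\mu^\top\Pi(P)$ as $z\downarrow0$. Since the sample space is finite, a risk inequality on $\Theta^\circ$ extends to $\Theta$, and Theorem 2.4 applies.

**Two discount factors.** Let $w_t=\gamma_1^t+\gamma_2^t$ with $0<\gamma_1<\gamma_2<1$. Every eigenvalue of $J$ has the form
$$
\sum_{k=1}^2\frac{\gamma_k}{(1-\gamma_kz)(1-\gamma_kz')},\qquad |z|,|z'|\le1 .
$$
This is nonzero because $(1-\gamma_2z)/(1-\gamma_1z)$ has positive real part on the closed unit disc. Hence one may take $K=\Theta$ in Theorem 2.5. Each of the two empirical resolvents is admissible, yet their sum can be improved by order $n^{-2}$ at every positive $P$, with no loss elsewhere. Gutmann [8] showed that Stein's paradox cannot occur for independent problems with finite sample spaces. Here the two problems share their data.

### 3.2. Planning.

A planning rule uses the data to select a deterministic stationary policy, possibly at random. Its performance is the expected true value of the selected policy. The certainty-equivalent rule selects a policy that is optimal for the empirical model. Each policy has its own determinant, and admissibility of the separate value estimates does not carry over to this choice.

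**Theorem 3.1.** *Fix $\gamma\in(0,1)$ and $n\ge3$. There is a discounted decision process with known rewards and one unknown transition probability $p$, sampled $n$ times, in which the certainty-equivalent rule is inadmissible, however it breaks ties. Another rule performs strictly better for every $p\in(0,1)$ and equally well for $p\in\{0,1\}$.*

## 4. Proofs

We use the following identities twice. On the simplex with $k$ vertices, let $B=\operatorname{diag}(p)-pp^\top$. For a constant vector $\zeta$,
$$
\operatorname{div}(B\zeta)=\langle\zeta,\mathbf 1-kp\rangle,\qquad B\,\nabla\log\textstyle\prod_jp_j=\mathbf 1-kp. \tag{4.1}
$$
For the first, subtract a constant from $\zeta$ so that $\zeta_k=0$, and differentiate in the coordinates $p_1,\dots,p_{k-1}$. The second is immediate.

### 4.1. Proof of Lemma 2.1.

Cancelling factorials in the multinomial probabilities gives, for every function $f$,
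$$
\mathbb E[\Phi f(\hat P)]=\Big(\frac{(n)_{Sm}}{n^{Sm}}\Big)^S\prod_{i,j}P_{ij}^m\ \mathbb Ef(Y).
$$
Taking $f=1$ gives $\mathbb E\Phi$. Expanding the square and using $\Phi^2\le\Phi$ gives (2.3).

Let $H=Y-P$. Uniformly on $\Theta$,
$$
\mathbb EH=\frac mn(\mathbf 1\mathbf 1^\top-SP),\qquad n\operatorname{cov}(H)\to\Sigma,\qquad \mathbb E\|H\|^4=O(n^{-2}).
$$
Since $\Theta$ is compact and convex, the expansions
$$
h(Y)=h+\partial_Hh+o(\|H\|),\qquad F(Y)-F(P)=JH+\tfrac12\partial_H^2F+o(\|H\|^2)
$$
are also uniform. Taking the expectation of their inner product gives (2.4). ∎

### 4.2. Proof of Lemma 2.2.

For the resolvent, the Neumann expansion gives
$$
JH=\gamma A^{-1}HA^{-1},\qquad \beta=\gamma^2A^{-1}\,\mathbb E[ZA^{-1}Z]\,A^{-1}.
$$
Thus $\xi=-\gamma\,\mathbb E[ZA^{-1}Z]$. As in [18], only products of a row of $Z$ with itself have nonzero mean, so row $i$ of $\xi$ is $-\gamma B_iA^{-1}e_i$. The derivative of $\log\det A$ in $P_{ij}$ is $-\gamma(A^{-1})_{ji}$. Hence $\xi=\Sigma\nabla\log\det A$, which is the first claim.

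For $P\in\Theta^\circ$ and $t\ge1$, one has $P^t=\Pi+(P-\Pi)^t$. Here $\Pi$ is analytic in $P$, and $P-\Pi$ has spectral radius below one. So $F$ is real analytic on the connected set $\Theta^\circ$, and $(\det J)^2d\omega$ extends analytically to that set. If $d\omega$ vanishes on a set of positive measure, it therefore vanishes wherever it is defined. We assume this and show that the weights are geometric.

At $P=I$, the operator $J$ is multiplication by $F'(1)>0$, so $J$ is invertible on a ball around $I$. Within this ball, consider the face of $\Theta$ on which the only nonzero off-diagonal entries are $P_{12}=a_1$ and $P_{21}=a_2$.

Move a smooth loop in this face into $\Theta^\circ$ by the map $P\mapsto(1-z)P+z\mathbf 1\mathbf 1^\top/S$. The ball meets $\Theta^\circ$ in a convex set, so the integral of $\omega$ over the moved loop is zero for small $z$. Only the four entries in the upper left block vary along the loop. These stay positive and $\xi$ is continuous, so we may let $z\downarrow0$. It follows that
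$$
\omega_0=\frac{\xi_{12}}{\sigma_1}\,da_1+\frac{\xi_{21}}{\sigma_2}\,da_2,\qquad \sigma_k=a_k(1-a_k),
$$
is closed for small $a_1,a_2>0$.

Put $u=a_1+a_2$. On the face, $(P-I)^2=-u(P-I)$, and therefore
$$
F(P)=F(1)I+\phi(u)(P-I),\qquad \phi(u)=\frac{F(1)-F(1-u)}{u}.
$$
At these points $Z$ is tangent to the face, so $J\xi=-\beta$ can be solved within the face. Writing $(\xi_1,\xi_2)=(\xi_{12},\xi_{21})$, this equation is
$$
\phi\,\xi_k+a_k\phi'(\xi_1+\xi_2)=-\sigma_k\phi'-\tfrac12a_k\phi''(\sigma_1+\sigma_2),\qquad k=1,2.
$$
Since $\phi+u\phi'=F'(1-u)$, its solution is
$$
\xi_k=-\sigma_k\frac{\phi'}{\phi}+a_k(\sigma_1+\sigma_2)\kappa(u),\qquad \kappa=\frac{\phi^2\,(1/\phi)''}{2F'(1-u)} .
$$

Let $y=(1-a_1)(1-a_2)$. Then $\sigma_1+\sigma_2=2y-(1-u)(2-u)$, and
$$
\omega_0=-d\log\phi-\kappa(u)\big(2y-(1-u)(2-u)\big)\,d\log y .
$$
Where $a_1\ne a_2$, the pair $(u,y)$ is a local coordinate system. Closedness forces the coefficient of $d\log y$ to be independent of $u$. The term containing $y$ gives $\kappa'=0$, and the remaining term then gives $\kappa=0$. So $1/\phi$ is affine on an interval.

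Finally, $\phi(1-z)=\sum_{t\ge0}\bar w_tz^t$, where $\bar w_t=\sum_{s>t}w_s$. By analytic continuation, the product of this series with an affine function equals one on the unit disc. Hence $\bar w_t=\bar w_0\gamma^t$ for some $\gamma$. These tails are nonnegative and tend to zero, so $\gamma\in[0,1)$. Taking differences gives $w_t=w_1\gamma^{t-1}$. ∎

### 4.3. Proof of Lemma 2.3 and Theorem 2.4.

**Proof of Lemma 2.3.** Boundedness is clear. Row $i$ of the augmented matrix $[A\mid b]$ is affine in $q_i$. By Cramer's rule, $A^{-1}$ and $A^{-1}b$ are ratios of multi-affine functions with denominator $\det A>0$.

For the second item, write $\det(zI+I-P)=\sum_jD_jz^j$. Each $D_j$ is multi-affine. The eigenvalue $1$ of $P$ is semisimple, and its multiplicity $k$ is the number of closed classes, which is constant on $\Delta_{\mathcal E}$. On that set, $D_j=0$ for $j<k$. Also $D_k>0$, because it is the product of the nonzero eigenvalues of $I-P$, which have positive real parts.

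As $z\downarrow0$, one has $z(zI+I-P)^{-1}\to\Pi$. Therefore $D_k\Pi$ and $D_k\Pi b$ are the coefficients of $z^k$ in $z\operatorname{adj}(zI+I-P)$ and $z\operatorname{adj}(zI+I-P)\,b$. Both coefficients are multi-affine.

The third item follows from the second by making the target states absorbing. ∎

To prove the theorem, we need finite priors whose posterior means are close to $\hat q$. Fix $\mathcal E$ with $\Delta_{\mathcal E}\subset\mathcal Q$. Let $\mathcal X_{\mathcal E}$ be the countable set of possible records $y$ with $\hat q(y)\in\Delta_{\mathcal E}$. For $\eta>0$, define a finite measure on $\Delta_{\mathcal E}$ by
$$
\pi_\eta(dq)=\prod_{i:\,|\mathcal E_i|\ge2}\ \frac{dq_i}{\prod_{o\in\mathcal E_i}(q_i(o)+\eta)} .
$$
States with a single outcome contribute a unit point mass. Let $M_\eta(y)=\int\mathbb P_q(y)\,d\pi_\eta$, and let $\bar q(y)$ be the posterior mean of $q$ given $y$.

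**Lemma 4.1.** *As $\eta\downarrow0$,*
$$
\sum_{y\in\mathcal X_{\mathcal E}}M_\eta(y)\,\|\bar q(y)-\hat q(y)\|_1\to0 .
$$

*Proof.* States with a single outcome contribute nothing. Fix $i$ with $k=|\mathcal E_i|\ge2$ and write $p=q_i$. For $y\in\mathcal X_{\mathcal E}$, every count $N_{io}$ with $o\in\mathcal E_i$ is positive. By (2.1), the posterior density of $p$ is
$$
\rho(p)\propto\prod_o\frac{p_o^{N_{io}}}{p_o+\eta}.
$$
Put $s_o=\eta/(p_o+\eta)$, so that $p_o\,\partial_o\log\rho=N_{io}-1+s_o$. By (4.1),
$$
\operatorname{div}(\rho B\zeta)=\rho\,\Big\langle\zeta,\ N_i(\hat q_i-p)+s-p\sum_os_o\Big\rangle .
$$
The left side integrates to zero, since $\rho$ vanishes on the boundary of the simplex. Therefore
$$
\|\bar q_i-\hat q_i\|_1\le\frac2{N_i}\sum_o\mathbb E[s_o\mid y].
$$
Multiplying by $M_\eta(y)$ and summing over $y$ bounds the contribution of state $i$ by
$$
\sum_o\int2s_o\ \mathbb E_q\Big[\frac{\mathbf 1\{N_{io}\ge1\}}{N_i}\Big]\,d\pi_\eta . \tag{4.2}
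$$

Generate the outcomes at state $i$ in advance as an i.i.d. sequence, and let $R$ be the index of the first occurrence of $o$. Whatever the sampling rule, $N_{io}\ge1$ implies $N_i\ge R$. The expectation in (4.2) is thus at most
$$
\mathbb E\frac1R=\frac{p_o\log(1/p_o)}{1-p_o}\le\sqrt{p_o}.
$$
Since $2s_o\sqrt{p_o}\le\sqrt\eta$, the sum (4.2) is at most $k\sqrt\eta\,\pi_\eta(\Delta_{\mathcal E})$.

On a simplex with $k$ vertices, some coordinate is at least $1/k$. The corresponding factor of $\pi_\eta$ therefore has mass $O(\log^{k-1}(1/\eta))$. So $\pi_\eta(\Delta_{\mathcal E})$ grows at most as a power of $\log(1/\eta)$, and the lemma follows. ∎

**Proof of Theorem 2.4.** Project $\delta$ onto a closed ball that contains the range of $\theta$ in its interior. This does not increase the risk, and it preserves every disagreement with $\theta(\hat q)$. We may therefore assume that $g=\delta-\theta(\hat q)$ is bounded. Suppose that $g$ is nonzero at some possible record.

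Give a support $\mathcal E_i$ rank $0$ if it equals $\{o_i^0\}$, and rank $|\mathcal E_i|$ otherwise. The rank of a record is the sum of the ranks of the supports of $\hat q$. Choose a possible $x$ of least rank with $g(x)\ne0$, and let $\mathcal E$ be the supports of $\hat q(x)$. By Assumption 1, $\Delta_{\mathcal E}\subset\mathcal Q$.

Let $q\in\Delta_{\mathcal E}$ and $\mathbb P_q(y)>0$. For each $i$, the support of $\hat q_i(y)$ is either a subset of $\mathcal E_i$ or $\{o_i^0\}$. So either $y\in\mathcal X_{\mathcal E}$, or $y$ has smaller rank than $x$ and $g(y)=0$.

Write $\theta=U/D$ on $\Delta_{\mathcal E}$. For $y\in\mathcal X_{\mathcal E}$, set
$$
f_y(q)=D(q)\,\theta(\hat q(y))-U(q).
$$
These functions are multi-affine and satisfy $f_y(\hat q(y))=0$. Because $\theta$ is bounded, they are bounded and Lipschitz uniformly in $y$. Multiplying the assumed risk inequality by $D(q)$ gives
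$$
0\ge\sum_{y\in\mathcal X_{\mathcal E}}\mathbb P_q(y)\Big(D(q)\|g(y)\|^2+2\langle g(y),f_y(q)\rangle\Big).
$$

Integrate this against $\pi_\eta$. The terms in parentheses are uniformly bounded, so Fubini's theorem applies. By (2.1), the laws $q_i$ are independent under the posterior. The posterior mean of the multi-affine function $f_y$ is therefore $f_y(\bar q(y))$. Dropping the nonnegative terms with $y\ne x$, we obtain
$$
\|g(x)\|^2\int\mathbb P_q(x)D(q)\,d\pi_\eta\le C\sum_{y\in\mathcal X_{\mathcal E}}M_\eta(y)\,\|\bar q(y)-\hat q(y)\|_1 ,
$$
where $C$ does not depend on $\eta$. As $\eta\downarrow0$, the left side is positive and does not decrease, while the right side tends to zero by Lemma 4.1. This is a contradiction. ∎

### 4.4. Proof of Theorem 2.5.

For geometric weights with $\gamma>0$, one has $F(P)=w_0I+(w_1/\gamma)(A^{-1}-I)$. For $\gamma=0$, the function $F$ is affine in $P$. In both cases Theorem 2.4 gives part 1. From now on the weights are not geometric.

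Since
$$
\ell(P)=\sum_tw_t\operatorname{tr}(I-P^t)\ge w_1\operatorname{tr}(I-P),
$$
the set $K$ shrinks to $\{I\}$ as $\lambda\downarrow0$. Near $I$ the operator $J$ is invertible. Also $\partial_H\ell=-\operatorname{tr}(F'(P)H)$, so
$$
\tau^2(P)=\sum_i\operatorname{Var}_{j\sim p_i}\big(F'(P)_{ji}\big).
$$
If $P\ne I$ is near $I$, some row $i$ gives positive mass both to $i$ and to some $j\ne i$. The entries $F'(P)_{ii}$ and $F'(P)_{ji}$ are near $F'(1)$ and $0$, respectively, so $\tau^2(P)>0$. Every small $\lambda$ is thus regular.

Fix a regular $\lambda$ and an integer $m>\max_K\max_{i,j}|\xi_{ij}|$. Let $\Gamma$ be the orthogonal projection of $-I$ onto $T$. Then
$$
\langle\Gamma,F(P')-F(P)\rangle=\ell(P')-\ell(P).
$$
Put $h_0=(\lambda-\ell)\Gamma$. By (2.4),
$$
Lh_0=-\tau^2<0\quad\text{on }\{\ell=\lambda\}. \tag{4.3}
$$
Let $\mathcal H$ be the linear space of $C^1$ maps $\Theta\to T$ that vanish on $\{\ell\ge\lambda'\}$ for some $\lambda'<\lambda$.

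We need two lemmas. The first finds a shift that improves the limiting risk on $K$. The second controls the true matrices outside $K$.

**Lemma 4.2.** *There is $h_1\in\mathcal H$ such that $L(h_0+h_1)<0$ everywhere on $K$.*

*Proof.* Suppose not. Then the affine subspace $\{L(h_0+h):h\in\mathcal H\}$ of $C(K)$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $K$ with
$$
\int Lh_0\,d\nu\ge0,\qquad \int Lh\,d\nu=0\quad\text{for all }h\in\mathcal H. \tag{4.4}
$$
We show that $\nu\{\ell<\lambda\}=0$. Together with (4.3), this contradicts the first inequality.

For $h\in\mathcal H$, set $\zeta=J^*h$. This map is a bijection of $\mathcal H$. The product rule gives
$$
\mathbb E\langle\partial_Z\zeta,Z\rangle=\mathbb E\langle\partial_Zh,JZ\rangle+2\langle h,\beta\rangle,
$$
so that on $K$
$$
Lh=\mathbb E\langle\partial_Z\zeta,Z\rangle+\big\langle\zeta,\ m(\mathbf 1\mathbf 1^\top-SP)+\xi\big\rangle . \tag{4.5}
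$$

*The boundary of $\Theta$.* Fix $i,j$ and $\lambda'<\lambda$, and let $\psi=(\lambda'-\ell)_+^2$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For $z>0$, define $\zeta$ by
$$
\langle\zeta,H\rangle=\psi\,\chi(P_{ij}/z)\,H_{ij},\qquad H\in T.
$$
The first term of (4.5) becomes
$$
\chi(P_{ij}/z)\,\mathbb E[Z_{ij}\,\partial_Z\psi]+\psi\,\chi'(P_{ij}/z)\,\frac{P_{ij}(1-P_{ij})}{z}.
$$
This is bounded uniformly in $z$. It vanishes when $P_{ij}\ge z$. It also vanishes when $P_{ij}=0$, because then $Z_{ij}=0$. Letting $z\downarrow0$ in (4.4), dominated convergence gives
$$
\int_{\{P_{ij}=0\}}\psi\,(m+\xi_{ij})\,d\nu=0 .
$$
Since $m+\xi_{ij}>0$ and $\lambda'<\lambda$ is arbitrary, $\nu$ has no mass on $\{P_{ij}=0,\ \ell<\lambda\}$.

*The interior of $\Theta$.* Let $\Omega=\Theta^\circ\cap\{\ell<\lambda\}$. Take a smooth vector field $V$ with compact support in $\Omega$, and put $\zeta=\Sigma^{-1}V$. By (4.1) and (4.5),
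$$
Lh=\operatorname{div}V+\omega'[V],\qquad \omega'=\omega+(m-1)\,d\log\textstyle\prod_{i,j}P_{ij}.
$$
In affine coordinates, (4.4) now says that $\partial_k\nu=\omega'_k\nu$ on $\Omega$, in the sense of distributions. Mixed derivatives commute, so
$$
(\partial_l\omega'_k-\partial_k\omega'_l)\,\nu=0 .
$$
Since $d\omega'=d\omega$, Lemma 2.2 shows that $\nu|_\Omega$ is concentrated on a Lebesgue-null set.

On the other hand, $\nu|_\Omega$ is absolutely continuous. Indeed, after multiplication by a smooth cutoff its gradient is a finite measure, so its mollifications converge to it in total variation. Hence $\nu(\Omega)=0$. ∎

**Lemma 4.3.** *Let $\lambda'<\lambda''<\lambda$. Uniformly over $P\in\Theta^\circ\setminus K$,*
$$
\mathbb P(\ell(Y)\le\lambda')\le o(1)\,\mathbb P(\ell(Y)\le\lambda'').
$$

*Proof.* The function $\ell$ is Lipschitz, and all rows sum to one. So there is $c>0$ with the following property. Whenever $\ell(y)\le\lambda'$ and $\ell(P)>\lambda$, some indices $i,j,k$ satisfy
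$$
y_{ij}\ge P_{ij}+3c,\qquad y_{ik}\le P_{ik}-3c .
$$
Decrease $c$ so that moving mass at most $c$ between two entries of a row changes $\ell$ by at most $\lambda''-\lambda'$.

Given such a value $y$ of $Y$, move $\lfloor cn\rfloor$ counts of $X'$ from $(i,j)$ to $(i,k)$, one at a time. If $x'$ denotes the current counts, one move multiplies the probability by
$$
\frac{x'_{ij}\,P_{ik}}{(x'_{ik}+1)\,P_{ij}} .
$$
For $n\ge m/c$, every move has $x'_{ij}\ge n(P_{ij}+c)$ and $x'_{ik}+1\le nP_{ik}$. Each factor is thus at least $1+c$. The final point lies in $\{\ell\le\lambda''\}$, and the map from $y$ to this point is at most $S^3$-to-one. The claim follows with the factor $S^3(1+c)^{-\lfloor cn\rfloor}$. ∎

**Proof of Theorem 2.5, part 2.** Take $h_1$ from Lemma 4.2, vanishing on $\{\ell\ge\lambda'\}$, and set
$$
h=h_1+(\lambda-\ell)_+\Gamma=(h_0+h_1)+(\ell-\lambda)_+\Gamma .
$$
This map is Lipschitz, and $\|h\|\le C(\lambda-\ell)_+$ for some constant $C$.

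*Matrices in $K$.* Put $W=\ell(Y)-\ell(P)$. By Lemma 2.1, uniformly on $K$,
$$
n\Lambda_nh\le L(h_0+h_1)+n\,\mathbb E\big[W^2\,\mathbf 1\{W>\lambda-\ell(P)\}\big]+o(1). \tag{4.6}
$$
Let $P_n\to P_*$ in $K$ along any subsequence of sample sizes. By the central limit theorem, $\sqrt n\,W$ converges in law to $N(0,\tau^2(P_*))$, and its fourth moments are bounded.

- If $\ell(P_*)<\lambda$, the middle term of (4.6) tends to zero. The first term has a negative limit by Lemma 4.2.
- If $\ell(P_*)=\lambda$, the middle term has limit superior at most $\tau^2(P_*)/2$. The first term tends to $-\tau^2(P_*)<0$ by (4.3).

By compactness, there is $c_1>0$ such that $n\Lambda_nh\le-c_1$ on $K$ for all large $n$.

*Matrices in $\Theta^\circ\setminus K$.* Here $\ell(P)>\lambda$, so $(\lambda-\ell(Y))_+W\le-(\lambda-\ell(Y))_+^2$. For all large $n$, uniformly in $P$, Lemma 4.3 and Markov's inequality give
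$$
\Lambda_nh\le-\mathbb E(\lambda-\ell(Y))_+^2+C'\,\mathbb P(\ell(Y)\le\lambda')\le-\tfrac12\,\mathbb E(\lambda-\ell(Y))_+^2 .
$$
The right side is strictly negative, because $Y$ is within $O(1/n)$ of $I$ with positive probability.

Combining the two cases, there is $\varepsilon>0$ such that, for all large $n$ and all $P\in\Theta^\circ$,
$$
\Lambda_nh<0,\qquad \varepsilon\,\mathbb E\|h(Y)\|^2\le-n\Lambda_nh .
$$
By (2.3), the change in risk is at most $\varepsilon\,n^{-1}\,\mathbb E\Phi\,\Lambda_nh$. This is negative on $\Theta^\circ$, and at most $-c\,n^{-2}\prod_{i,j}P_{ij}^m$ on $K\cap\Theta^\circ$. If $P$ has a zero entry, then $\Phi=0$ almost surely and the two risks agree. ∎

### 4.5. Proof of Theorem 3.1.

There is one decision state $s$, with actions $a=1,\dots,5$. Action $a$ pays $r_a>0$ and leads to a state $u$ along a deterministic path of $6-a$ steps. From $u$, the process returns to $s$ with probability $p$ and otherwise terminates. All other rewards are zero. Always playing $a$ has value
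$$
v_a(p)=\frac{r_a}{1-\gamma^{7-a}p}
$$
at $s$. The data are $X\sim\mathrm{Binomial}(n,p)$.

Choose the rewards so that $v_1=v_2=v_3$ at $p=1/n$ and $v_3=v_4=v_5$ at $p=2/n$. For $a'>a$, the ratio $v_{a'}/v_a$ is strictly increasing in $p$. Hence $v_4,v_5<v_3$ at $1/n$, and $v_1,v_2<v_3$ at $2/n$.

The functions $1/v_1,1/v_2,1/v_3$ are affine, agree at $1/n$, and have strictly ordered slopes. So $1/v_2=\alpha_1/v_1+(1-\alpha_1)/v_3$ for some $\alpha_1\in(0,1)$. By the inequality between arithmetic and harmonic means,
$$
G_1=\alpha_1v_1+(1-\alpha_1)v_3-v_2\ge0,
$$
with equality only at $p=1/n$. Likewise, for some $\alpha_2\in(0,1)$,
$$
G_2=\alpha_2v_3+(1-\alpha_2)v_5-v_4\ge0,
$$
with equality only at $p=2/n$.

Now multiply $r_2$ and $r_4$ by $1+\eta$, where $\eta>0$, and keep the notation $v_a$ for the original functions. The certainty-equivalent rule must choose action $2$ when $X=1$ and action $4$ when $X=2$. Change the rule at these two observations only. When $X=k\in\{1,2\}$, choose action $2k-1$ with probability $\alpha_k$ and action $2k+1$ otherwise. The gain in expected value is
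$$
p(1-p)^{n-2}\Big[n(1-p)(G_1-\eta v_2)+\binom n2p\,(G_2-\eta v_4)\Big].
$$
At $\eta=0$ the bracket is positive on all of $[0,1]$, because $0<1/n<2/n<1$. By compactness, it stays positive for small $\eta>0$. The gain is then positive on $(0,1)$ and zero at the endpoints. ∎
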